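\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}

\title{\bf Noise, disturbances and state measurements:\\ The price of an unknown-input observer without a model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies state estimation for an unknown linear time-invariant discrete-time system with arbitrary unknown inputs and bounded noise, under no excitation assumption. An offline experiment cannot make the error independent of the disturbance, so we let the observer decide when to measure the current state. We construct an observer that depends only on the signal dimensions, an integer $\ell\ge1$ and a resolution $\eps_0$. For every system that admits an unknown-input observer, and every noise level $\eps\ge\eps_0$, its error never exceeds $c\gamma(1+\gamma/\ell)\eps$, and it measures the state at most $c\ell\log^2(2\ell+R/\eps_0)$ times in total. Here $\gamma\eps$ is, within a factor of two, the best worst-case error attainable with the model, $R$ is the signal amplitude, and $c$ is polynomial in the dimensions. For deterministic observers, at least four states and two outputs, and $R\ge\gamma^2\eps$, this trade-off is minimax optimal up to such polynomial and logarithmic factors. Thus polylogarithmically many measurements decouple the disturbance at the price of squaring the noise gain, and about $\gamma$ measurements restore the model-based gain. The construction has complexity exponential in the dimensions. When a bound on $\gamma$ is known, we also give an elementary algorithm with a weaker trade-off.
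\end{abstract}

\section{Introduction}

An unknown-input observer (UIO) estimates the state of a system with an error that does not depend on the disturbances, however large they are. For a known linear time-invariant (LTI) model, the existence of a UIO is well understood \cite{Hautus,Darouach}. Behavior theory expresses the same problem in terms of trajectories \cite{VW}, and Willems' Fundamental Lemma \cite{WRMD} suggests that recorded trajectories could replace the model altogether.

Turan and Ferrari-Trecate \cite{TF} designed a UIO from data in this way. Disar\`o and Valcher proved that the data-driven and the model-based problems are solvable under the same conditions \cite{DV1}. They then gave a behavioral solution that also covers disturbances in the output equation \cite{DV2}, which is our starting point. The equivalence in \cite{DV1,DV2} requires exact data, collected in an offline experiment during which the state is measured. It also requires a rank condition on the unmeasured disturbance which, as those authors point out, cannot be verified. The recent extensions to descriptor and higher-order systems \cite{Zhang,BP} likewise assume informative historical data. One would like to know what remains of the equivalence when the data are noisy and the disturbance does not cooperate.

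Existing results on noisy data address different questions. The estimators of \cite{BA} have a guaranteed $\mathcal H_\infty$ gain, so their error bound grows with the disturbance. Ye et al.\ \cite{Ye} learn a Kalman filter from randomly timed state queries and obtain regret of order $\sqrt T$ over a horizon $T$. They consider stable systems with Gaussian noise and no unknown inputs.

In this paper we ask for an error bound that holds at all times and does not depend on the disturbance. No offline design has this property (Remark \ref{offline}). We therefore retain the costly state sensor of \cite{TF,DV1,DV2}, but let the observer choose when to use it, in the spirit of event-triggered learning \cite{ST}. The only assumption on the system is that it admits a UIO. Let $\eps$ be the noise level, $R$ the signal amplitude, and $\gamma$ the noise gain attainable with the model. We show that the minimax error of deterministic observers that take $N$ state measurements is of order
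\[
\gamma\eps+\frac{\gamma^2\eps}{N},
\]
up to a polynomial in the dimensions and a factor $\log^2(R/\eps)$ in the second term (Theorem \ref{minimax}). This statement requires at least four states and two outputs, $\gamma\ge4$, $R\ge\gamma^2\eps$, and $N$ above a threshold of order $\log^2(R/\eps)$. The upper bound holds in all dimensions (Theorem \ref{upper}). It is achieved without knowing $\gamma$, $R$, the number of unknown inputs, or an upper bound on $\eps$.

Requesting a measurement only when a prediction cannot be certified is the principle of ``knows what it knows'' learning \cite{KWIK,SS}. Its direct application to a regression on past inputs and outputs gives the weaker Proposition \ref{simple}. The obstacle to doing better is that a sensor cannot look back. When a new kind of transition is detected, its initial state is gone, and storing an estimate in its place may amplify the error at every update. We overcome this by combining a weighted vote \cite{LW}, in which dissenting voters gain weight as in Clarkson's reweighting \cite{Clarkson}, with leverage tests and Gramian updates of the kind used in ellipsoidal rounding \cite{Khachiyan,WY}. A contour integral allows us to run these tests one frequency at a time.

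Section \ref{problem} states the problem, and Section \ref{prelim} collects two facts about stable matrices. Section \ref{model} constructs a nearly optimal UIO from a known behavior. Section \ref{data} presents the model-free observer. The example in Section \ref{example} yields the lower bound, and Section \ref{concl} lists the questions that remain open.
\medskip

\noindent{\bf Notation.} The symbol $|\cdot|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. We reserve $\|\cdot\|$ for another norm on $\C^n$ and for its induced matrix norm. The Euclidean unit ball of $\R^n$ is $\B$, the conjugate transpose of $v$ is $v^*$, and $(v_1,\dots,v_k)$ is a stacked column vector. A set $Z$ has cardinality $\#Z$. Time intervals consist of integers, logarithms have base 2, and $0^0=1$. Constants hidden in $O(\cdot)$ are absolute.

\section{Problem formulation}\label{problem}

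The system $\Sigma$ has the form
\begin{equation}\label{sys}
x(t+1)=Ax(t)+Bu(t)+Ed(t),\qquad y(t)=Cx(t)+Du(t)+Fd(t),
\end{equation}
with state $x(t)\in\R^n$, known input $u(t)\in\R^m$, output $y(t)\in\R^p$, and an unknown input $d(t)$ of any dimension. Set $w\triangleq(u,y)$, $q\triangleq2(n+m+p)$, and, for $t\ge1$,
\[
\omega(t)\triangleq(w(t-1),w(t)),\qquad \phi(t)\triangleq(x(t-1),x(t),\omega(t))\in\R^q .
\]
The windows $\phi(t)$ of all solutions of \eqref{sys} form a subspace $\mathcal L_\Sigma\subseteq\R^q$. Up to the order of the entries, it is the projected behavior $\mathcal P_{(x,u,y)}\mathcal B_\Sigma$ of \cite{DV2} restricted to two time steps. The rank condition in \cite{DV2} ensures that the historical data span it. Let
\[
\Psi=\begin{bmatrix}V_p&V_f&W\end{bmatrix}
\]
be the orthogonal projector onto $\mathcal L_\Sigma^\perp$, with columns partitioned according to $\phi$. Then $|\Psi|\le1$, and $|\Psi\phi|$ is the distance from $\phi$ to $\mathcal L_\Sigma$.

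\begin{definition}
A pair $(x,w)$, defined on $\mathbb Z_+$ or on an interval $[0,T]$, is an \emph{$\eps$-trajectory} of $\Sigma$ if $|\Psi\phi(t)|\le\eps$ for every $t\ge1$ in its domain. Its \emph{amplitude} is $\sup_t\max\{|x(t)|,|w(t)|\}$.
\end{definition}

This definition covers bounded noise on all sensors and in the state equation. Adding errors of norm at most $\eps/2$ to the samples $(x(t),w(t))$ of a solution gives an $\eps$-trajectory. In that case $x(t)$ is the value that the state sensor would return. A process noise $\nu$ adds at most $(1+|C|)\sup_t|\nu(t)|$ to the distance.

\begin{definition}\cite{DV2}
A \emph{UIO} for $\Sigma$ is a recursion
\begin{equation}\label{uio}
\hat x(t)=A_o\hat x(t-1)+M\omega(t)
\end{equation}
in which $A_o$ is Schur and $\Theta\triangleq\begin{bmatrix}-A_o&I_n&-M\end{bmatrix}$ vanishes on $\mathcal L_\Sigma$, that is, $\Theta=\Omega\Psi$ for some real matrix $\Omega$.
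\end{definition}

This is the state-space UIO of \cite{DV2} with its internal state eliminated. The factorization $\Theta=\Omega\Psi$ is the one used in \cite[Theorem 12]{DV2}. Our benchmark is the following quantity.

\begin{definition}
The \emph{noise gain} $\gamma(\Sigma)\in[1,\infty]$ is the supremum of $|x(T)|$ over all $T\ge1$ and all 1-trajectories $(x,w)$ on $[0,T]$ with $x(0)=0$ and $w\equiv0$.
\end{definition}

An estimator that knows $\Sigma$, $\eps$, $x(0)$ and $w$ cannot distinguish $(\eps x,0)$ from $(-\eps x,0)$. Its worst-case error is therefore at least $\gamma(\Sigma)\eps$, even if it is nonlinear. Conversely, returning the last state of any $\eps$-trajectory that fits these data gives an error of at most $2\gamma(\Sigma)\eps$. So $\gamma(\Sigma)\eps$ is the optimal model-based error within a factor of two.

\begin{remark}\label{offline}
Offline data cannot give a bound of this kind. Let $\Sigma$ admit a UIO, and let $(x,w)$ be an exact solution whose state is measured only on $[0,T]$, where $|x(t)|\le R_0$. Put $b=\eps/(2R_0)$. Rescaling the state by $1+b$ gives a system $\Sigma'$ that also admits a UIO. Let $x'=x$ on $[0,T]$ and $x'=(1+b)x$ afterwards. Then $(x',w)$ is an $\eps$-trajectory of $\Sigma'$ that produces the same data. At any $t>T$, every estimator errs by at least $b|x(t)|/2$ on one of the two trajectories. If $E\ne0$, a later disturbance makes this arbitrarily large, however long and exciting the experiment was.
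\end{remark}

\begin{definition}
A \emph{self-calibrating observer} is a deterministic rule that, at each time $t$, reads $w(t)$, decides whether to measure $x(t)$, and then returns an estimate $\hat x(t)$. Decisions and estimates depend only on the values read so far. A requested value $x(t)$ is available at once, and past states cannot be requested.
\end{definition}

\begin{problem}\label{prob}
Without knowing $\Sigma$, and with no influence on $u$ or $d$, keep $|x(t)-\hat x(t)|$ below a bound that does not depend on $t$, $x(0)$, $u$ or $d$. Determine the best trade-off between this bound and the number of state measurements.
\end{problem}

\section{Some preliminary facts about stable matrices}\label{prelim}

The first fact is the inequality of Boyd and Doyle \cite{BD}. We recall its proof because we need the complex, matrix-valued version.

\begin{proposition}\label{bd}
Let $H(z)=\sum_{k\ge0}H_kz^{-k}$ have a complex realization of order $n$ with a Schur state matrix, and let $|H|_\infty=\max_{|z|=1}|H(z)|$. Then $|H_0|\le|H|_\infty$ and $\sum_{k\ge1}|H_k|\le2n|H|_\infty$.
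\end{proposition}

\begin{proof}
The matrix $H_0$ is the mean of $H$ on the unit circle. The Hankel operators $[H_{i+j+1}]_{i,j\ge0}$ and $[H_{i+j+2}]_{i,j\ge0}$ have rank at most $n$ and norm at most $|H|_\infty$. Their nuclear norms are thus at most $n|H|_\infty$. The nuclear norm dominates the sum of the norms of the diagonal blocks, which are $H_1,H_3,\dots$ and $H_2,H_4,\dots$, respectively.
\end{proof}

Fix an integer $\ell\ge1$, and set $\rho\triangleq1-1/\ell$ and $\theta\triangleq1/(40n^3)$. For each $j\ge0$ with $(1+\theta/2)^j\le4n\ell$, place $\lceil4\pi/(\theta(1-r_j))\rceil$ equally spaced points on the circle of radius $r_j=1-(1+\theta/2)^{-j}$. Let $Z$ be the set of all these points. Summing a geometric series gives
\begin{equation}\label{grid}
\#Z\le168\,n\ell/\theta^2=O(n^7\ell),\qquad 1-|z|\ge\frac1{4n\ell}\quad(z\in Z).
\end{equation}
For every $\zeta$ with $1-|\zeta|\ge1/(4n\ell)$ there is $z\in Z$ such that
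\begin{equation}\label{near}
|z|\le|\zeta|,\qquad |z-\zeta|\le\theta(1-|\zeta|).
\end{equation}
Indeed, move radially to the largest radius $r_j\le|\zeta|$, and then to the nearest grid point on that circle. Each move has length at most $\theta(1-|\zeta|)/2$.

The second fact says that the state of a stable recursion is controlled by the transform of its input on $Z$. The constants do not depend on $\ell$ or on the conditioning of the eigenvectors.

\begin{proposition}\label{tests}
Let $\|\cdot\|$ be a norm on $\C^n$ and let $\|\tilde A\|\le\rho$. Call $(z,J)\in Z\times\C^{n\times n}$ a \emph{test} if
\[
\|J\|\le9n,\qquad\|J(zI-\tilde A)\|\le2(1-|z|).
\]
For a finitely supported sequence $f_0,f_1,\ldots\in\C^n$, set
\begin{equation}\label{delta}
\delta(z)\triangleq\sum_{k\ge0}z^k(f_k-\tilde Af_{k+1})=f_0+(zI-\tilde A)\hat f(z),\qquad \hat f(z)\triangleq\sum_{k\ge0}z^kf_{k+1}.
\end{equation}
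Then
\[
\|f_0\|\le2n^2\sup_{\text{tests }(z,J)}\|J\delta(z)\|+\tfrac12\max_{k\ge1}\|f_k\|.
\]
\end{proposition}

\begin{proof}
Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\tilde A$, with multiplicity. Set $b_i(\zeta)=(\zeta-\lambda_i)/(1-\bar\lambda_i\zeta)$, $b=\prod_ib_i$ and $s=1-1/(2n)$. Let $\Gamma$ be the positively oriented boundary of the union of the disks $\{|b_i|<s\}$. It consists of finitely many circular arcs and winds once around each eigenvalue. On $\Gamma$ we have $|b|\ge s^n\ge1/2$ and $|\zeta|\le(s+\rho)/(1+s\rho)$, whence $1-|\zeta|\ge1/(4n\ell)$. The length element $|d\zeta|/(1-|\zeta|^2)$ is invariant under $b_i$, so its integral over $\{|b_i|=s\}$ is $2\pi s/(1-s^2)\le2\pi n$. Therefore
\begin{equation}\label{length}
\frac1{2\pi}\int_\Gamma\frac{|d\zeta|}{1-|\zeta|}\le2n^2 .
\end{equation}

We bound the resolvent on $\Gamma$ by a standard Blaschke product argument (cf.\ \cite{Nikolski}). For $\zeta\in\Gamma$, the function
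\[
h(\xi)=\frac{1-b(\xi)/b(\zeta)}{\zeta-\xi}=\sum_{k\ge0}h_k\xi^k
\]
is rational of degree at most $n$ and has no poles in the closed unit disk. On the unit circle it satisfies $|h|\le3/(1-|\zeta|)$. Since $b(\tilde A)=0$, we have $h(\tilde A)=(\zeta I-\tilde A)^{-1}$. Proposition \ref{bd}, applied to $h(1/z)$, gives $\sum_k|h_k|\le3(2n+1)/(1-|\zeta|)$. Hence
\[
J_\zeta\triangleq(1-|\zeta|)(\zeta I-\tilde A)^{-1}\quad\text{satisfies}\quad\|J_\zeta\|\le9n .
\]
Choose $z$ as in \eqref{near}. Then $J_\zeta(zI-\tilde A)=(1-|\zeta|)I+(z-\zeta)J_\zeta$, so $(z,J_\zeta)$ is a test. Moreover,
\[
J_\zeta(\delta(z)-\delta(\zeta))=(1-|\zeta|)(\hat f(z)-\hat f(\zeta))+(z-\zeta)J_\zeta\hat f(z).
\]
Put $S=\max_{k\ge1}\|f_k\|$. Since $\sum_k|z^k-\zeta^k|\le|z-\zeta|/(1-|\zeta|)^2$, the right-hand side has norm at most $\theta S+9n\theta S\le S/(4n^2)$. Finally, $\hat f$ is a polynomial, so Cauchy's formula and \eqref{delta} give
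\[
f_0=\frac1{2\pi \mathrm i}\oint_\Gamma J_\zeta\delta(\zeta)\,\frac{d\zeta}{1-|\zeta|}.
\]
The claim follows from \eqref{length}.
\end{proof}

\section{Behavioral approach to the design of a nearly optimal UIO}\label{model}

The noise gain refers to arbitrary estimators. We now show that a UIO attains it within a factor that depends only on $n$. This UIO is used only in the analysis of the model-free observer.

\begin{theorem}\label{norm}
The following statements are equivalent.
\begin{itemize}
\item[(i)] $\Sigma$ admits a UIO.
\item[(ii)] $\gamma(\Sigma)<\infty$.
\item[(iii)] The number $\kappa\triangleq2n^{3/2}\gamma(\Sigma)$ is finite, and there are a UIO \eqref{uio} and a norm $\|\cdot\|$ on $\C^n$ such that, for all $v\in\C^n$ and $\phi\in\C^q$,
\begin{gather}
\|v\|\le|v|\le\kappa\|v\|,\qquad \|A_o\|\le1-1/\kappa,\label{n1}\\
\|A_ov+\Theta\phi\|\le\max\{\|v\|,|\Psi\phi|\}.\label{n2}
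\end{gather}
\end{itemize}
\end{theorem}

\begin{proof}
The implication (iii) $\Rightarrow$ (i) is trivial.

(i) $\Rightarrow$ (ii). A 1-trajectory $(x,0)$ satisfies $x(t)=A_ox(t-1)+\Omega\Psi\phi(t)$. Hence $\gamma(\Sigma)\le\sum_k|A_o^k\Omega|<\infty$.

(ii) $\Rightarrow$ (iii). Write $\gamma=\gamma(\Sigma)$. For any real sequence $x(0)=0,x(1),\dots,x(T)$, put $\nu(t)=V_px(t-1)+V_fx(t)$. By homogeneity, $|x(T)|\le\gamma\max_t|\nu(t)|$. The Hahn--Banach theorem gives vectors $a_{ik}$, independent of the sequence, with
\[
x_i(T)=\sum_{k=0}^{T-1}a_{ik}^\top\nu(T-k),\qquad\sum_k|a_{ik}|\le\gamma .
\]
Applying this identity to delayed sequences gives $x_i(t)=\sum_{k<t}a_{ik}^\top\nu(t-k)$ for all $t\le T$. By Young's inequality,
\begin{equation}\label{supply}
\sum_{t=1}^T\big(n\gamma^2|\nu(t)|^2-|x(t)|^2\big)\ge0 .
\end{equation}

We next use the required supply of dissipativity theory \cite{W72}. The minimum of \eqref{supply} subject to $x(T)=\xi$ is a nonnegative quadratic form in $\xi$. It does not increase with $T$, because sequences can be delayed. It therefore converges to a form $\xi^\top\Pi\xi$ with $\Pi\succeq0$. Appending one step shows that
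\[
\xi'^\top(\Pi+I)\xi'\le\xi^\top\Pi\xi+n\gamma^2|V_p\xi+V_f\xi'|^2\qquad\text{for all }\xi,\xi'\in\R^n .
\]
So the linear map $(\Pi^{1/2}\xi,\sqrt n\gamma(V_p\xi+V_f\xi'))\mapsto(\Pi+I)^{1/2}\xi'$ is well defined and nonexpansive. Extend it by zero on the orthogonal complement of its domain, obtaining a matrix $[\,T_1\ \ T_2\,]$ of norm at most one. Set
\[
A_o=(\Pi+I)^{-1/2}T_1\Pi^{1/2},\qquad\Omega=\sqrt n\gamma(\Pi+I)^{-1/2}T_2,\qquad M=-\Omega W .
\]
Then $\xi'=A_o\xi+\Omega(V_p\xi+V_f\xi')$ identically, so $\Theta=\Omega\Psi$. Moreover, for arbitrary $\xi$ and $\nu$, the vector $\xi'=A_o\xi+\Omega\nu$ satisfies
\[
\xi'^\top\Pi\xi'+|\xi'|^2\le\xi^\top\Pi\xi+n\gamma^2|\nu|^2 .
\]
Summing along solutions shows that $A_o$ is Schur and that $|(zI-A_o)^{-1}\Omega|_\infty\le\sqrt n\gamma$. Proposition \ref{bd} gives $\sum_{k\ge0}|A_o^k\Omega|\le\kappa$.

The set $\mathcal U=\{\sum_{k\ge0}A_o^k\Omega\nu_k:\nu_k\in\C^q,\ |\nu_k|\le1\}$ is compact, convex and balanced. It lies in the Euclidean ball of radius $\kappa$. It contains the Euclidean unit ball, since $\Omega V_f=I$ and $|V_f|\le1$. Let $\|\cdot\|$ be the norm with unit ball $\mathcal U$. Then \eqref{n2} and the first part of \eqref{n1} hold. If $\|v\|\le1$ and $v'=A_ov\ne0$, then $v'+v'/|v'|\in\mathcal U$. Thus $\|v'\|\le1-\|v'\|/|v'|\le1-1/\kappa$.
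\end{proof}

Taking $\phi=(0,v',0)$ and $\phi=(0,0,-\omega)$ in \eqref{n2} gives two special cases:
\begin{equation}\label{n3}
\|A_ov+v'\|\le\max\{\|v\|,|v'|\},\qquad\|A_ov+M\omega\|\le\max\{\|v\|,|\omega|\}.
\end{equation}

\section{Data-driven approach to the design of a self-calibrating observer}\label{data}

The observer has two parameters, an integer $\ell\ge1$ and a resolution $\eps_0>0$. By rescaling all signals, we take $\eps_0=1$ in the construction and in the proofs.

A bank of candidate UIOs votes on an estimate. The estimate is accepted if the trajectory it produces is well represented, at every frequency in $Z$, by the data stored so far. Otherwise a small multiple of the new datum is stored, and the candidates that disagreed with the vote gain weight. Weight cannot grow indefinitely, so a correct candidate disagrees with only a few of the stored data. The multiples are small enough to make these few data harmless.
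\medskip

\noindent{\bf Epochs.} An epoch opens with a state measurement, the first one at $t=0$. If it opens at time $t$, its \emph{level} $Q$ is the least number of the form $(100q\ell)^{2^j}$, $j\in\mathbb Z_+$, with $Q\ge\max\{|x(t)|,|w(t)|\}$. The epoch uses the constants
\[
K=880n^3\sqrt q,\quad L=20nq\log Q,\quad\eta=\frac1{4qL},\quad N_1=16qL\,\#Z\log Q,\quad\alpha=\frac L{20KN_1}.
\]
Its \emph{bank} contains every triple
\[
h=(A_h,M_h,G_h)\in\R^{n\times n}\times\R^{n\times2(m+p)}\times\R^{n\times n}
\]
whose entries are integer multiples of $Q^{-5}$ of modulus at most $Q^4$. It also contains one \emph{trivial} member. A triple has $nq$ entries, so the bank has at most $Q^{10nq}=2^{L/2}$ members. When the epoch opens, each member receives the weight $\pi_h=1$, and each $z\in Z$ receives the Gramian $P_z=I_q$.
\medskip

\noindent{\bf Segments.} Whenever the state is measured, say at time $t_0$, the observer returns $\hat x(t_0)=x(t_0)$ and starts a new \emph{segment}. The variables of the new segment are initialized as $\bar x(t_0)=x_h(t_0)=x(t_0)$ and $v_z(t_0)=0$. At each $t>t_0$, until the next measurement, the observer proceeds as follows. All choices are made by an arbitrary fixed rule.
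\begin{enumerate}
\item If $|w(t)|>Q$, measure $x(t)$ and open a new epoch. Otherwise compute
\[
x_h(t)=A_hx_h(t-1)+M_h\omega(t),\qquad X_h(t)=x_h(t)+G_h\B .
\]
For the trivial member, $X_h(t)=\R^n$.
\item Look for $\bar x(t)\in Q\B$ such that the members with $\bar x(t)\notin X_h(t)$ carry at most a fraction $\alpha$ of the total weight. If there is no such point, the \emph{vote fails}: measure $x(t)$, and set $\pi_h=0$ whenever $x(t)\notin X_h(t)$.
\item If the vote succeeds, set $\bar\phi(t)=(\bar x(t-1),\bar x(t),\omega(t))$ and
\[
v_z(t)=zv_z(t-1)+\bar\phi(t),\qquad s_z=v_z(t)^*P_z^{-1}v_z(t)\qquad(z\in Z).
\]
If $s_z\le1/L$ for all $z$, time $t$ is \emph{accepted}: return $\hat x(t)=\bar x(t)$.
\item If some $z$ has $s_z>1/L$, there is an \emph{alarm}. Pick one such $z$, and update
\begin{equation}\label{update}
P_z\leftarrow(1-\eta)\Big(P_z+\frac{v_z(t)v_z(t)^*}{Ls_z}\Big).
\end{equation}
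Double the weight of every member that satisfies \eqref{dissent} below. Then measure $x(t)$.
\end{enumerate}
If a state measured in step 2 or 4 has $|x(t)|>Q$, that measurement opens a new epoch and is counted as part of it.

To specify step 4, let $\chi_h(s)=1$ if $t_0<s\le t$ and $\bar x(s)\notin X_h(s)$, and let $\chi_h(s)=0$ otherwise. For $0\le\lambda<1$ define the averaging operator
\[
(\mathcal A_\lambda\chi)(s)\triangleq(1-\lambda)\sum_{k\ge0}\lambda^k\chi(s-1-k),
\]
and put $\bar\chi_h=\mathcal A_\rho\chi_h$. The weight of $h$ is doubled if
\begin{equation}\label{dissent}
\chi_h(t)+\chi_h(t-1)+\bar\chi_h(t)+\big(\mathcal A_{|z|}(\chi_h+\bar\chi_h)\big)(t)\ge1/K .
\end{equation}

We first count the measurements. This part holds for arbitrary signals.

\begin{proposition}\label{count}
In each epoch the total weight never exceeds $2^L$, and at most $22KN_1$ state measurements are taken.
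\end{proposition}

\begin{proof}
We have $|\bar\phi(t)|\le2Q$, so \eqref{grid} gives $|v_z(t)|\le8n\ell Q\le Q^2$. Since $Ls_z>1$ in \eqref{update}, induction gives $P_z\preceq(Q^4/\eta)I\preceq Q^8I$. Each update multiplies $\det P_z$ by
\[
(1-\eta)^q\Big(1+\frac1L\Big)\ge\Big(1-\frac1{4L}\Big)\Big(1+\frac1L\Big)\ge1+\frac1{2L}\ge2^{1/(2L)} .
\]
Each $P_z$ is therefore updated at most $16qL\log Q$ times, and there are at most $N_1$ alarms.

The weights are constant between measurements. By step 2, the weighted mean of $\chi_h(s)$ over the bank is at most $\alpha$ for each $s$. The weighted mean of the left-hand side of \eqref{dissent} is thus at most $5\alpha$. By Markov's inequality, an alarm multiplies the total weight by at most $1+5K\alpha$. A failed vote with $|x(t)|\le Q$ multiplies it by at most $1-\alpha$, since otherwise $x(t)$ would have been an admissible choice of $\bar x(t)$. After $N_2$ such failed votes, the total weight is at most
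\[
2^{L/2}\exp(5K\alpha N_1)(1-\alpha)^{N_2}\le2^L(1-\alpha)^{N_2}.
\]
The trivial member always has weight one, so $N_2\le L/\alpha=20KN_1$. The number of measurements is at most $1+N_1+N_2$.
\end{proof}

For the next two propositions, let $\Sigma$ admit a UIO and let $(x,w)$ be an $\eps$-trajectory with $\eps\ge1$. Take $A_o$, $M$, $\Theta$, $\kappa$ and $\|\cdot\|$ from Theorem \ref{norm}. In each segment, let $x^\circ$ be the solution of \eqref{uio} with $x^\circ(t_0)=x(t_0)$. By \eqref{n2} and \eqref{n3}, whenever step 2 is reached,
\begin{equation}\label{ideal}
\|x(t)-x^\circ(t)\|\le\eps,\qquad\|x^\circ(t)\|\le2Q .
\end{equation}

\begin{proposition}\label{good}
If $\eps\le Q$ and $\kappa\le Q^2$, the bank has a member $h^\circ$ such that, whenever step 2 is reached during the epoch,
\[
x(t)\in X_{h^\circ}(t)\subseteq\{\xi:\|\xi-x^\circ(t)\|\le5n\eps\}.
\]
The weight of $h^\circ$ is doubled at most $L$ times.
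\end{proposition}

\begin{proof}
Let $\mathcal U_\R$ be the unit ball of $\|\cdot\|$ in $\R^n$. John's theorem \cite{John} states that an origin-symmetric convex body in $\R^n$ lies in a centered ellipsoid that is contained in $\sqrt n$ times the body. So there is a matrix $G$ with
\[
3\eps\,\mathcal U_\R\subseteq G\B\subseteq3\sqrt n\eps\,\mathcal U_\R .
\]
By \eqref{n1} and \eqref{n2}, $|\Theta|\le\kappa\le Q^2$ and $|G|\le3\sqrt n\eps\kappa\le Q^4$. Rounding the entries of $(A_o,M,G)$ therefore gives a member $h=h^\circ$ of the bank. Each matrix changes by at most $qQ^{-5}\le Q^{-4}$ in spectral norm.

The difference $\tilde x=x_h-x^\circ$ vanishes at $t_0$ and obeys
\[
\tilde x(t)=A_o\tilde x(t-1)+\big[(A_h-A_o)x_h(t-1)+(M_h-M)\omega(t)\big].
\]
If $\|\tilde x(t-1)\|\le1$, the bracket has Euclidean norm at most $Q^{-4}(Q^2(2Q+1)+2Q)\le1$. By \eqref{n3} and induction, $\|\tilde x(t)\|\le1$. Hence $x(t)-x_h(t)\in2\eps\,\mathcal U_\R$. Also $G_h\B+\B\supseteq G\B\supseteq2\eps\,\mathcal U_\R+\B$, and comparing support functions gives $G_h\B\supseteq2\eps\,\mathcal U_\R$. This proves $x(t)\in X_h(t)$. Every $\xi\in X_h(t)$ satisfies $\|\xi-x^\circ(t)\|\le2+3\sqrt n\eps\le5n\eps$.

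The weight of $h^\circ$ is never set to zero, and by Proposition \ref{count} it never exceeds $2^L$.
\end{proof}

\begin{proposition}\label{error}
At every accepted time, $\|x(t)-\hat x(t)\|\le10nK(1+\kappa/\ell)\eps$.
\end{proposition}

\begin{proof}
By \eqref{ideal}, the error is at most $\eps+3Q$. This suffices if $\eps>Q$ or $\kappa>Q^2$, because then $Q\le(1+\kappa/\ell)\eps$. So consider an epoch to which Proposition \ref{good} applies. Write $\chi,\bar\chi$ for $\chi_{h^\circ},\bar\chi_{h^\circ}$, and set $a=5n\eps$ and $S=Ka$.

In each segment, at the times when $\bar x$ is defined, let
\[
e(s)=\bar x(s)-x^\circ(s),\qquad f(s)=\rho A_of(s-1)+\Theta\bar\phi(s),\qquad g(s)=e(s)-f(s).
\]
All three are taken to be zero for $s\le t_0$. Note that $\chi(s)=0$ implies $\|e(s)\|\le a$. Since $\Theta\bar\phi(s)=e(s)-A_oe(s-1)$, we have
\begin{equation}\label{g}
g(s)=A_o\big(g(s-1)+f(s-1)/\ell\big)=A_o\big(\rho g(s-1)+e(s-1)/\ell\big).
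\end{equation}
Moreover, $\Theta v_z(t)$ equals $\delta(z)$ in \eqref{delta} for $\tilde A=\rho A_o$ and $f_k=f(t-k)$:
\begin{equation}\label{transform}
\Theta v_z(t)=f(t)+(zI-\rho A_o)\sum_{k\ge0}z^kf(t-1-k).
\end{equation}
All tests below refer to this $\tilde A$. We claim that
\begin{equation}\label{claim}
\|f(t)\|\le S\quad\text{at every accepted time of the epoch.}
\end{equation}
Fix an accepted time $t'$, and assume \eqref{claim} at all earlier accepted times.
\smallskip

\emph{Step 1: alarms that do not double $\pi_{h^\circ}$ store accurate data.} Consider such an alarm at a time $t<t'$, with frequency $z$. In its segment, $\|f(s)\|\le S$ for all $s<t$. Put $\psi(s)=\min\{\|g(s)\|,2S\}$. If $s<t$ and $\chi(s)=0$, then $\|g(s)\|\le a+S\le2S$, and so $\psi(s)=\|g(s)\|$. For $s\le t$, the two forms of \eqref{g} give
\begin{align}
\|g(s)\|&\le\rho\psi(s-1)+a/\ell&&\text{if }\chi(s-1)=0,\label{agree}\\
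\psi(s)&\le\psi(s-1)+S/\ell\le\rho\psi(s-1)+3S/\ell&&\text{if }\chi(s-1)=1.\notag
\end{align}
Since $\bar\chi(s)=\rho\bar\chi(s-1)+\chi(s-1)/\ell$, induction yields $\psi(s)\le a+3S\bar\chi(s)$. Distinguishing the two values of $\chi(s)$, we obtain
\begin{equation}\label{past}
\|f(s)\|\le2a+3S\big(\chi(s)+\bar\chi(s)\big),\qquad s<t.
\end{equation}
Condition \eqref{dissent} fails for $h^\circ$. In particular, $\chi(t)=\chi(t-1)=0$ and $\bar\chi(t)<1/K$. By \eqref{agree}, $\|g(t)\|\le a+3S\bar\chi(t)\le4a$, and hence $\|f(t)\|\le5a$. By \eqref{past} and the last term of \eqref{dissent},
\[
(1-|z|)\sum_{k\ge0}|z|^k\|f(t-1-k)\|\le2a+3S/K=5a .
\]
Substituting into \eqref{transform}, we find that every test $(z,J)$ at this frequency satisfies
\begin{equation}\label{accurate}
\|J\Theta v_z(t)\|\le9n\cdot5a+2\cdot5a\le55na .
\end{equation}

\emph{Step 2: the Gramians remain accurate.} Fix a test $(z,J)$ and a row vector $\lambda$ of norm at most one in the norm dual to $\|\cdot\|$. Put $c=\lambda J\Theta$. By \eqref{n2}, $|c|\le9n$. We show that, up to time $t'$,
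\begin{equation}\label{energy}
cP_zc^*\le(1+1/L)^j(55na)^2/\eta ,
\end{equation}
where $j$ is the number of doublings of $\pi_{h^\circ}$ so far. This holds when the epoch opens. Consider an update \eqref{update} of $P_z$. If $\pi_{h^\circ}$ is not doubled, then \eqref{accurate} and $Ls_z>1$ bound the new value by $(1-\eta)cP_zc^*+(55na)^2$. If it is doubled, we use the Cauchy--Schwarz inequality
\begin{equation}\label{cs}
|cv_z(t)|^2\le s_z\,cP_zc^* ,
\end{equation}
which bounds the new value by $(1+1/L)cP_zc^*$. In both cases \eqref{energy} is preserved. Since $j\le L$, we conclude that $cP_zc^*\le12qL(55na)^2$.
\smallskip

\emph{Step 3: closing the induction.} At time $t'$ we have $s_z\le1/L$ for all $z$. By \eqref{cs} and Step 2, $|cv_z(t')|\le220n\sqrt q\,a$. Taking the supremum over $\lambda$ gives the same bound for $\|J\Theta v_z(t')\|$, for every test. Proposition \ref{tests} now yields
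\[
\|f(t')\|\le440n^3\sqrt q\,a+S/2=S ,
\]
which proves \eqref{claim}.

Finally, \eqref{g} and \eqref{n1} give $\|g(s)\|\le(1-1/\kappa)\|g(s-1)\|+S/\ell$, so $\|g(s)\|\le\kappa S/\ell$. At an accepted time the error is therefore at most $\eps+S+\kappa S/\ell\le2S(1+\kappa/\ell)$.
\end{proof}

Propositions \ref{count} and \ref{error} give the first main result.

\begin{theorem}\label{upper}
There are absolute constants $c_1,c_2$ with the following property. Fix $n,m,p$, an integer $\ell\ge1$ and $\eps_0>0$, and run the observer above. For every $\Sigma$ that admits a UIO, every $\eps\ge\eps_0$, and every $\eps$-trajectory of $\Sigma$:
\begin{itemize}
\item[(i)] at every time $t$,
\[
|x(t)-\hat x(t)|\le c_1q^8\,\gamma(\Sigma)\Big(1+\frac{\gamma(\Sigma)}\ell\Big)\eps\,;
\]
\item[(ii)] for every $T$, the number of state measurements in $[0,T]$ is at most
\[
c_2q^{14}\,\ell\,\log^2(2\ell+R_T/\eps_0),
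\]
where $R_T$ is the amplitude of the trajectory on $[0,T]$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The error is zero at measurement times. At accepted times it is at most $10nK\kappa(1+\kappa/\ell)\eps$, by Proposition \ref{error} and \eqref{n1}. Substitute the values of $K$ and $\kappa$.

(ii) By Proposition \ref{count} and \eqref{grid}, an epoch of level $Q$ contains $O(q^{27/2}\ell\log^2Q)$ measurements. The quantity $\log Q$ at least doubles from one epoch to the next, so the sum is dominated by its last term. Every level reached by time $T$ is at most $\max\{100q\ell,R_T^2\}$. The claim follows from $\log^2q=O(\sqrt q)$.
\end{proof}

\begin{remark}
The bound in (i) does not involve the initial state, the inputs or the amplitude. By (ii), the observer takes finitely many measurements on every bounded trajectory, and polylogarithmically many in $T$ on every polynomially growing one. Neither stability nor controllability of $\Sigma$ is assumed. The exponents of $q$ have not been optimized. The bank has $Q^{O(nq)}$ members, so the theorem describes what the data permit and is not a practical algorithm.
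\end{remark}

If a bound on the noise gain is known, a cheap alternative follows from Theorem \ref{norm} and the barycentric spanners of \cite{AK}. Its trade-off in $\gamma$ is worse, but it has only one logarithm of the amplitude.

\begin{proposition}\label{simple}
Given $\bar\gamma\ge1$ and $\eps_0>0$, there are an integer $k=O(q^3\bar\gamma\log(2\bar\gamma))$ and a self-calibrating observer that solves one $k\times k$ linear system per step and has the following property. If $\gamma(\Sigma)\le\bar\gamma$ and $\eps\ge\eps_0$, then on every $\eps$-trajectory of $\Sigma$ its error is at most $12n^{3/2}k\gamma(\Sigma)\eps$, and it takes $O(k\log(q\bar\gamma+R_T/\eps_0))$ measurements in $[0,T]$.
\end{proposition}

\begin{proof}
Put $\bar\kappa=2n^{3/2}\bar\gamma$. Let $\tau=O(\bar\kappa\log(q\bar\kappa))$ be the least positive integer with $(1-1/\bar\kappa)^\tau\le1/(6q\tau)$, and let $k=n+(\tau+1)(m+p)\le q\tau$. Measure the state for $t<\tau$, and initialize $U=I_k$ and $Y=0\in\R^{n\times k}$. For $t\ge\tau$, form
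\[
r(t)=(\hat x(t-\tau),w(t-\tau),\dots,w(t)),\qquad b=U^{-1}r(t).
\]
If all $|b_i|\le2$, return $Yb$. Otherwise measure and return $x(t)$. In that case choose $i$ with $|b_i|>2$, and replace the $i$-th columns of $U$ and $Y$ by $r(t)$ and $x(t)$.

Let $H$ be the matrix that maps $r(t)$ to the result of $\tau$ steps of the UIO of Theorem \ref{norm}, started at $\hat x(t-\tau)$. We show by induction that $\|x(t)-\hat x(t)\|\le6k\eps$, and that every column of $Y-HU$ has norm $\|\cdot\|$ at most $2\eps$. Initially this follows from \eqref{n3}. At time $t$, \eqref{n1} and \eqref{n2} give
\[
\|x(t)-Hr(t)\|\le\eps+\|A_o\|^\tau\,6k\eps\le2\eps .
\]
So a replacement preserves the bound on the columns. If no measurement is taken, then
\[
x(t)-Yb=x(t)-Hr(t)-(Y-HU)b
\]
has norm at most $(2+4k)\eps$. This completes the induction, and \eqref{n1} gives the error bound.

Each replacement at least doubles $|\det U|$. On $[0,T]$ the signals form an $\eps$-trajectory with $\eps=\max\{1,2R_T\}$. By the error bound for this $\eps$, the columns of $U$ are bounded by a polynomial in $q\bar\gamma+R_T$. Hadamard's inequality gives the number of replacements.
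\end{proof}

\section{An example and the matching lower bound}\label{example}

In this section $n\ge4$, $p\ge2$, $m\ge0$ and $\bar\gamma\ge4$. Let $\mathbb T(\bar\gamma,\eps,R)$ be the set of all $\eps$-trajectories of amplitude at most $R$ of all systems with these dimensions and with $\gamma(\Sigma)\le\bar\gamma$. The observers considered here may depend on $\bar\gamma$, $\eps$ and $R$.

\begin{example}\label{ex}
Put $\tau=\lfloor\bar\gamma/2\rfloor\ge2$, $\varrho=1-1/\tau$ and $\sigma=\sum_{s=0}^{\tau-1}\varrho^s$. Then $\bar\gamma\le3\tau$ and $\sigma>3\tau/5$. Identify $\R^2$ with $\C$. For $|\lambda|\le\varrho$ and $0\le b\le1$, let $\Sigma_{\lambda,b}$ be the system
\[
\xi_1(t+1)=d(t),\qquad\xi_2(t+1)=\lambda\xi_2(t)+bd(t),\qquad y(t)=\xi_1(t),
\]
with $\xi_1,\xi_2,d,y\in\C$. Any further states are reset to zero at every step, any further outputs are zero, and $u$ has no effect.

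Exact windows satisfy $\xi_1(t)=y(t)$ and $\xi_2(t)=\lambda\xi_2(t-1)+by(t)$. On a 1-trajectory with $w\equiv0$ and $x(0)=0$, we thus have $|\xi_1(t)|\le\sqrt2$ and $|\xi_2(t)-\lambda\xi_2(t-1)|\le\sqrt3$. The further states have norm at most one. Hence
\[
\gamma(\Sigma_{\lambda,b})\le\sqrt{3+3\tau^2}\le2\tau\le\bar\gamma .
\]
For any signals $y$ and $\nu$ with $y(0)=0$ and $|\nu(t)|\le\eps$, the equations
\begin{equation}\label{alt}
\xi_1(t)=y(t),\qquad\xi_2(t)=\lambda\xi_2(t-1)+by(t)+\nu(t),\qquad\xi_2(0)=0,
\end{equation}
with all other variables zero, define an $\eps$-trajectory of $\Sigma_{\lambda,b}$.
\end{example}

The observer must exclude a weak coupling between the disturbance and a resonant state that does not appear in the output. The disturbance can force it to do so separately at many frequencies and amplitudes.

\begin{theorem}\label{lower}
Let $\mu\ge1$ and $R\ge20\mu\bar\gamma\eps$. If a self-calibrating observer has error at most $\mu\bar\gamma\eps$ at all times on all of $\mathbb T(\bar\gamma,\eps,R)$, then on some noise-free trajectory in this set it takes at least
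\[
\max\Big\{1,\Big\lfloor\frac{\bar\gamma}{60\mu}\Big\rfloor\Big\}\cdot\Big\lfloor\frac{\log(R/\eps)}{\log(20\mu)}\Big\rfloor
\]
state measurements.
\end{theorem}

\begin{proof}
Rescale so that $\eps=1$, and call the two factors $N_f$ and $N_a$. Define frequencies and amplitudes by
\[
\zeta_j=\exp(2\pi\mathrm ij/N_f),\quad j\in[1,N_f],\qquad a_k=(20\mu)^k/2\le R/2,\quad k\in[1,N_a].
\]
We build $y$ causally from the decisions of the observer, and answer every measurement with $\xi_1=y(t)$ and $\xi_2=0$. This gives a noise-free trajectory of $\Sigma_{0,0}$. Starting at $t=0$, there is one round for each pair $(k,j)$, in lexicographic order. A round has two phases.
\begin{itemize}
\item \emph{Pause:} $y=0$, until $\tau$ consecutive steps of this phase have passed without a measurement.
\item \emph{Burst:} $y(t)=a_k\zeta_j^t$, up to and including the first time at which the state is measured.
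\end{itemize}
If a pause never ends, the observer takes infinitely many measurements. It therefore suffices to show that every burst contains a measurement within its first $\tau$ steps.

Suppose that $(k,j)$ is the first round in which this fails. Set $\lambda=\varrho\zeta_j$ and $b=10\mu/a_k\le1$. We construct a trajectory \eqref{alt} of $\Sigma_{\lambda,b}$ with the same $y$ and with $\xi_2=0$ at every measurement time so far.

Consider an earlier round $(k',j')$, and assume inductively that $\xi_2$ is zero on entering it. Let $[t_1,t_2]$ be its burst. The contribution of this burst to $\xi_2(t_2)$ is
\[
\Delta=b\sum_{t=t_1}^{t_2}\lambda^{t_2-t}y(t).
\]
If $k'<k$, then $ba_{k'}\le1/2$, so $|\Delta|\le\tau/2$. If $k'=k$, then $j'\ne j$ and $N_f\ge2$. In this case
\[
|1-\lambda\bar\zeta_{j'}|\ge2\sqrt\varrho\,\sin(\pi/N_f)\ge2/N_f ,
\]
and summing the geometric series gives $|\Delta|\le10\mu N_f\le\bar\gamma/6\le\tau/2$. In both cases choose
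\[
\nu(t_2-s)=-\Delta\bar\zeta_j^{\,s}/\sigma,\qquad s\in[0,\tau-1],
\]
and $\nu=0$ in the rest of the round. Then $|\nu|\le1$ and $\xi_2(t_2)=0$. All other measurements of the round take place before $t_1-\tau$. At those times neither the noise nor the burst has started, so $\xi_2=0$ there as well.

In round $(k,j)$ take $\nu=0$, and stop after $\tau$ steps of the burst. Throughout, $|\xi_2|\le(10\mu+1)\tau\le R/2$, so this trajectory belongs to $\mathbb T(\bar\gamma,1,R)$. At its last time,
\[
|\xi_2|=10\mu\sigma>6\mu\tau\ge2\mu\bar\gamma .
\]
The observer receives the same data as on the trajectory with $\xi_2\equiv0$. Being deterministic, it returns the same estimate, which cannot be within $\mu\bar\gamma$ of both states.
\end{proof}

We can now answer Problem \ref{prob}. Consider the self-calibrating observers that take at most $N$ measurements on every member of $\mathbb T(\bar\gamma,\eps,R)$. Let $e^\star(N)$ be the infimum, over these observers, of the supremum of $|x(t)-\hat x(t)|$ over that set and over time.

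\begin{theorem}\label{minimax}
Let $n\ge4$, $p\ge2$, $\bar\gamma\ge4$ and $R\ge\bar\gamma^2\eps$, and put $\Lambda=c_2q^{14}\log^2(3R/\eps)$. For every integer $N\ge\Lambda$,
\[
\frac1{605}\,\bar\gamma\Big(1+\frac{\bar\gamma}N\Big)\eps\;\le\;e^\star(N)\;\le\;3c_1q^8\,\bar\gamma\Big(1+\Lambda\frac{\bar\gamma}N\Big)\eps .
\]
The lower bound holds for every $N\ge1$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Apply Theorem \ref{upper} with $\eps_0=\eps$ and $\ell=\lfloor\min\{\bar\gamma,N/\Lambda\}\rfloor$. Since $\ell\le R/\eps$, at most $\ell\Lambda\le N$ measurements are taken. Moreover, $1+\bar\gamma/\ell\le3(1+\Lambda\bar\gamma/N)$.

\emph{Lower bound.} On the zero trajectory the observer eventually stops measuring. After that time, apply either $\nu=\eps$ or $\nu=-\eps$ for $\tau$ steps in \eqref{alt}, with $\lambda=\varrho$ and $y\equiv0$. The data are the same in the two cases, so the worst-case error is at least $\sigma\eps\ge\bar\gamma\eps/5$. This proves the claim if $\bar\gamma\le120N$. Otherwise take $\mu=\bar\gamma/(120N)>1$ in Theorem \ref{lower}. An error of at most $\mu\bar\gamma\eps$ would require at least $2N$ measurements. Hence $e^\star(N)\ge\bar\gamma^2\eps/(120N)$, which again proves the claim.
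\end{proof}

\begin{remark}
Fix the dimensions, with $n\ge4$ and $p\ge2$. For $\ell=1$, Theorem \ref{upper} gives one observer with error of order $\gamma(\Sigma)^2\eps$ on all systems that admit a UIO, and with polylogarithmically many measurements. The exponent 2 cannot be lowered. Indeed, suppose that the error is at most $c\gamma(\Sigma)^{2-\beta}\eps$, with $c\ge1$ and $0<\beta\le1$. For large $R$, Theorem \ref{lower} with $\bar\gamma=\sqrt{R/\eps}$ and $\mu=c\bar\gamma^{1-\beta}$ forces a number of measurements of order at least $(R/\eps)^{\beta/2}$.

If instead $\bar\gamma$ and a sufficiently large $\mu$ are fixed, Proposition \ref{simple} and Theorem \ref{lower} show that the least number of measurements has exactly the order $\log(R/\eps)$.
\end{remark}

\section{Conclusions}\label{concl}

Whenever an LTI system admits a UIO, its state can be estimated from noisy data with an error bound independent of the disturbance. No model and no excitation assumption are needed, provided that the observer can request the current state. Under the hypotheses of Theorem \ref{minimax}, and up to dimensional and logarithmic factors, the lack of a model adds $\gamma^2\eps/N$ to the model-based error $\gamma\eps$ when $N$ requests are allowed.

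Three questions remain open. We do not know whether the optimal trade-off can be achieved in time polynomial in the dimensions. The dimensional and logarithmic factors in Theorem \ref{minimax} do not match. Finally, our lower bound concerns deterministic observers, and randomization might help against disturbances that do not depend on the observer's decisions.

\end{document}
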